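# INCREMENTAL METRIC BIPARTITE MATCHING WITHOUT PROMOTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental algorithms for minimum-cost bipartite matching keep the total cost low by reassigning earlier requests. This gives no protection to an individual request, which may be moved from a nearby server to a very distant one. We ask whether every request can instead be told on arrival a radius that its server will never exceed.

For $n$ fixed servers in any metric space, we give a deterministic algorithm that announces such radii and maintains a $(1+\varepsilon)$-approximate matching that respects them. At all times and for every $k$, the $k$-th largest radius is $O(\varepsilon^{-3}\,\mathrm{OPT}/k)$, so the radii sum to $O(\varepsilon^{-3}\log n)\cdot\mathrm{OPT}$. In contrast, committing deterministically to a server costs a factor of $2n-1$. The logarithm is optimal for every approximation ratio strictly between 1 and 2, even for randomized algorithms in the plane. A factor of $\Omega(\sqrt{\log n/\log\log n})$ is necessary even with no requirement on the cost of the matching.

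## 1 INTRODUCTION

A taxi service tells each customer at booking how long the wait will be. It then keeps rearranging its fleet as other customers book. These two activities are in conflict. If assignments are final, the announced waits are reliable, but any deterministic dispatcher with $n$ taxis can be forced to pay $2n-1$ times the optimum (Kalyanasundaram & Pruhs, 1993; Khuller et al., 1994). If assignments can change freely, the total cost can stay optimal, but the announcements guarantee nothing.

The incremental algorithm of Seth et al. (2026) makes this conflict explicit. It keeps requests in a hierarchy of *levels*, with longer edges at higher levels. Every request enters at the bottom and may be *promoted* when later arrivals displace it. Their analysis shows that few requests ever reach a high level, but which requests do so depends on the future. This suggests the following question:

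> *Can the level of every request be fixed when it arrives, while high levels remain rare and the matching remains nearly optimal?*

A fixed level amounts to a promise about distance, so we state the problem without reference to a particular hierarchy.

**Problem 1 (Matching with Binding Radii)** *A set $S$ of $n$ servers in a metric space $(X,d)$ is given. At most $n$ requests $r_1,r_2,\ldots$ are revealed in sequence. When $r_t$ is revealed, the algorithm irrevocably chooses a radius $q(r_t)\ge 0$. It then outputs a matching $M_t$ of $r_1,\ldots,r_t$ to distinct servers such that $d(r,s)\le q(r)$ for every $(r,s)\in M_t$. Both the radii and the cost of $M_t$ are compared with $\mathrm{OPT}_t$, the minimum cost of an unrestricted matching of these requests.*

Exact optimality is impossible with bounded radii. Place servers at $-1$ and $H>1$ on the line and a request at $0$, so that $\mathrm{OPT}_1=1$. If the next request appears at $-1$, the unique optimum sends the first request to $H$. An exact algorithm must therefore announce a radius of at least $H$, which can be arbitrarily large.

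### 1.1 OUR CONTRIBUTIONS

Any fixed amount of slack removes this obstruction.

**Theorem 1** *For every $0<\varepsilon\le1$, there is a deterministic algorithm for Problem 1 such that, in every metric space and at every time $t$:*

1. *the cost of $M_t$ is at most $(1+\varepsilon)\mathrm{OPT}_t$;*
2. *for every $k\le t$, the $k$-th largest radius is $O(\varepsilon^{-3}\,\mathrm{OPT}_t/k)$. In particular, the radii sum to $O(\varepsilon^{-3}\log(t+1))\cdot\mathrm{OPT}_t$.*

*If distances are integers bounded by $\Delta$, each arrival takes $O(n^2+n\log(n\Delta))$ time.*

Thus all but a $\gamma$ fraction of the requests are promised at most $O(\varepsilon^{-3}/\gamma)$ times the average optimal distance. Even an algorithm that knows the future cannot guarantee less than $\mathrm{OPT}_t/k$ for the $k$-th largest radius, since the input may consist of $k$ requests at unit distance from all servers.

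Knowing the future would, however, remove the logarithm from the sum. We show that an online algorithm cannot remove it.

**Theorem 2** *Fix $0<\eta<1$. For infinitely many $n$, there are $n$ servers in the Euclidean plane and a request sequence $\sigma$ with the following property. If a randomized algorithm for Problem 1 has expected matching cost at most $(2-\eta)\mathrm{OPT}$ on every request sequence, then its radii on $\sigma$ have expected sum $\Omega_\eta(\log n)\cdot\mathrm{OPT}$.*

**Theorem 3** *For infinitely many $n$, there are $n$ servers in the Euclidean plane on which every randomized algorithm for Problem 1 has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$ for the sum of its radii, against an oblivious adversary.*

Theorems 1 and 2 show that binding radii cost a factor of $\Theta(\log n)$ for every fixed approximation ratio in $(1,2)$. For ratios of 2 or more, a gap remains between Theorems 1 and 3. Our update time is essentially that of a Hungarian search, so it is slower than that of Seth et al. (2026). We have not optimized constants, and we report no experiments.

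### 1.2 RELATED WORK

Building on Agarwal & Sharathkumar (2014), Seth et al. (2026) maintain an $O(1/\delta^{0.631})$-approximation in $\widetilde O(n^{1+\delta})$ amortized time. Other work limits the *number* of reassignments. Gupta et al. (2020) obtain ratio $O(\log n)$ with $O(\log n)$ reassignments per request in general metrics. On the line, they and Megow & Nölke (2020) obtain constant ratios with logarithmic amortized recourse, and Das et al. (2026) improve the ratio to $1+\varepsilon$. These results do not give a request a binding bound on its distance at arrival. We know of no earlier study of Problem 1. Commitments of a similar kind appear in scheduling as lead-time quotation (Keskinocak et al., 2001).

An algorithm that never reassigns solves Problem 1 by announcing the length of each edge. This gives ratio $2n-1$ deterministically and $O(\log^2n)$ with randomization (Bansal et al., 2014). No such algorithm can keep its cost within a factor $o(\log n)$ of optimal in general metrics (Meyerson et al., 2006). On the line, the optimal randomized ratio is $\Theta(\sqrt{\log n})$ (Peserico & Scquizzato, 2021; arXiv:2612.47451). Random tree embeddings (Fakcharoenphol et al., 2004) are a natural approach to logarithmic radii. Their guarantees hold only in expectation against an oblivious adversary, and they also lose a logarithm in the matching cost.

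We use several known ideas. Lemma 1 follows from Shapley's (1962) substitutes property of the assignment problem. Our rule for accumulating cost near a request resembles online facility location (Meyerson, 2001; Fotakis, 2008). Charging new edges more than existing ones comes from the net cost of Raghvendra (2016). The square-root cancellation across scales in Theorem 3 is in the spirit of Peserico & Scquizzato (2021).

### 1.3 OVERVIEW OF TECHNIQUES

We cannot predict which request will need a long edge. However, a nearby request with a large radius can make the long trip instead and give up its own server. It therefore suffices to place a few such *leaders* well.

**Our Algorithm.** The *mass* of a request is the increase in the optimum caused by its arrival. For each level $j$, a new request becomes a $j$-leader if it finds $2^j$ units of nearby mass not yet claimed at that level. Its radius is then at least a large multiple of $2^j$. The masses sum to the optimum, so high levels are rare.

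**Why the radii suffice.** It is not clear that these radii admit any matching at all. We prove that they admit a nearly optimal one in three steps. First, we dismantle an optimal matching by letting requests drop out at decreasing penalties. This gives each request a *route* to a distinct server, and the routes have nearly optimal total length. Second, we mark *stops* on the routes and show that each stop has substantial mass nearby. Hall's theorem then gives each stop its own leaders. Finally, we reconnect the routes at the stops so that long stretches are travelled by leaders. The stops met by any one request then have strictly decreasing levels, so its trip is bounded by a geometric series.

## 2 PRELIMINARIES

Requests and servers may share locations. For an edge set $E$, let $w(E)$ be its total length, and let $\oplus$ denote symmetric difference. Write $R_t=\{r_1,\ldots,r_t\}$. For a set $A$ of requests, $f(A)$ is the minimum cost of matching all of $A$ into $S$. Thus $\mathrm{OPT}_t=f(R_t)$.

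**Masses and classes.** The mass of $r_t$ is $m(r_t)=\mathrm{OPT}_t-\mathrm{OPT}_{t-1}\ge0$, and $m(A)=\sum_{r\in A}m(r)$. A request of positive mass has *class* $a(r)=\lfloor\log_2m(r)\rfloor$.

**Lemma 1** *For every $A\subseteq R_t$, we have $f(A)\le m(A)$.*

**Scales.** For every integer $j$, set
$$T=5/\varepsilon,\qquad L_j=21T^2\,2^j,\qquad \rho_j=144\,T L_j .$$

At level $j$, the algorithm keeps a *pool* $U_j$ of requests and a set of *$j$-leaders*. Each $j$-leader owns a set of requests called its *bundle*. A request may be a leader at several levels. The algorithm maintains two invariants.

**(I1)** The bundles of the $j$-leaders are disjoint. Each has mass in $[2^j,2^{j+1})$ and lies within distance $16L_j$ of its leader. A request of class $j$ is a $j$-leader whose bundle consists of itself. A request of positive mass and class below $j$ lies either in $U_j$ or in the bundle of a $j$-leader of class below $j$.

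**(I2)** Every subset of $U_j$ of diameter at most $16L_j$ has mass less than $2^j$.

## 3 THE FIXED-LEVEL ALGORITHM

This section describes the algorithm and derives Theorem 1. Appendix A proves Lemma 1, the invariants, and the central Lemma 3.

**Initialization.** All pools are empty and there are no leaders.

**Announce-Radius.** When $r$ arrives, compute $m(r)$ by updating an auxiliary unrestricted optimal matching. If $m(r)=0$, set $q(r)=0$. Otherwise:

- Make $r$ an $a(r)$-leader with bundle $\{r\}$.
- For each $j>a(r)$, insert $r$ into $U_j$. Let $B$ be the set of members of $U_j$ within distance $16L_j$ of $r$. If $m(B)\ge2^j$:
  - Starting with $r$, collect members of $B$ until their total mass first reaches $2^j$.
  - Remove them from $U_j$, and make $r$ a $j$-leader with this bundle.
- Let the *level* $\ell(r)$ be the largest $j$ for which $r$ is a $j$-leader. Set $q(r)=11\rho_{\ell(r)}$.

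**Update-Matching.** Let $M_t$ be a minimum-cost matching of $R_t$ that uses only edges $(r,s)$ with $d(r,s)\le q(r)$.

A level with $2^j>\mathrm{OPT}_t$ has no leaders, and its pool consists of all requests of positive mass. Such levels need not be stored or visited.

### 3.1 ANALYSIS

**Radii.** The following bound takes the place of the bound on promotions in Seth et al. (2026).

**Lemma 2** *At time $t$, at most $2\,\mathrm{OPT}_t/2^j$ requests have level $j$ or higher.*

***Proof.*** By (I1), there are at most $m(R_t)/2^i=\mathrm{OPT}_t/2^i$ leaders at level $i$. Sum over $i\ge j$. □

If the $k$-th largest radius is $11\rho_j$, then $2^j\le2\,\mathrm{OPT}_t/k$. Since $\rho_j=O(\varepsilon^{-3}2^j)$, part 2 of Theorem 1 follows.

**Cost.** The next lemma shows that Update-Matching is well defined and proves part 1.

**Lemma 3** *At every time $t$, some matching of all of $R_t$ respects the announced radii and costs at most $(1+\varepsilon)\mathrm{OPT}_t$.*

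**Update Time.** An arrival does not change the edges permitted to earlier requests. Hence one Hungarian search, taking $O(n^2)$ time, updates each of the two matchings. For integer distances bounded by $\Delta$, only the levels $0\le j\le\log_2(n\Delta)$ matter, and each takes $O(n)$ time. This proves Theorem 1.

## 4 LOWER BOUNDS

Both constructions use horizontal rows of servers at geometrically increasing heights. A *blocker* is a request placed on a server.

### 4.1 PROOF OF THEOREM 2

**Instance.** Fix an even integer $b\ge12/\eta$, and let $K$ be large. Put $H_j=b^j$, $W_j=bH_j$, $N=W_K$ and $k_j=N/W_j$. The *spine* has servers at $(2i+1,0)$ for $0\le i<N/2$. For $1\le j\le K$, row $j$ has servers at $(iW_j,H_j)$ for $0\le i<k_j$. Thus $N/2\le n\le N$ and $K=\Omega_\eta(\log n)$.

The sequence $\sigma$ begins with spine requests at $(2i,0)$ for $0\le i<N/2$. It then blocks every server of row 1, every server of row 2, and so on. Its optimum is $N/2$.

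The sequence $\sigma_j$ follows $\sigma$ until just before row $j$ is blocked. We call the requests so far *old*. It then ends with $k_j$ *new* requests at $(iW_j+W_j/2,0)$ for $0\le i<k_j$.

**The optimum on $\sigma_j$.** For each $i$, match the new request to the server immediately on its left. Do the same for the spine requests strictly between $iW_j$ and $iW_j+W_j/2$. Send the spine request at $iW_j$ straight up to row $j$. All other spine requests take the server on their right, and blockers take their own servers. The cost is $N/2+k_jH_j=N/2+N/b$.

**The algorithm on $\sigma_j$.** Let $u_j$ be the number of old requests with radius at least $H_j/2$. No other old request can reach row $j$.

By counting, at least $k_j$ requests are matched to row $j$ or above. The rows above $j$ hold at most $2k_j/b$ servers. So at least $k_j-2k_j/b-u_j$ new requests are matched to row $j$, each at cost at least $W_j/2$. Every spine request pays at least 1. The total cost is therefore at least $N-N/b-u_jW_j/2$.

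The expected cost is at most $(2-\eta)(N/2+N/b)$, so
$$\mathbb E[u_j]\,W_j/2\ \ge\ \eta N/2-3N/b\ \ge\ \eta N/4 .$$
That is, $\mathbb E[u_j]H_j\ge\eta N/(2b)$.

The radii of the old requests have the same distribution on $\sigma$ as on $\sigma_j$. Moreover, $\sum_{j:H_j\le2q}H_j\le4q$ for every $q\ge0$. Hence, on $\sigma$,
$$\mathbb E\sum_rq(r)\ \ge\ \frac14\sum_{j=1}^K\mathbb E[u_j]H_j\ \ge\ \frac{\eta K}{4b}\cdot\frac N2 .\qquad\square$$

### 4.2 PROOF OF THEOREM 3

**Instance.** Let $b\ge4$ be a power of two. Put $K=b^2$, $H_j=b^{2j}$, $W_j=bH_j$, $N=W_K$ and $k_j=N/W_j$. For $1\le j\le K$, row $j$ has servers at $(iH_j,H_j)$ for $0\le i<N/H_j$. There is no spine. Since $\log n=\Theta(b^2\log b)$, we have $b=\Theta(\sqrt{\log n/\log\log n})$.

Choose $z_1,\ldots,z_K\in\{0,\ldots,b-1\}$ independently and uniformly. Requests arrive in stages $j=1,\ldots,K$. Stage $j$ has rounds $p=0,\ldots,\log_2b-1$. Round $p$ blocks, from left to right, the servers of row $j$ whose index satisfies
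$$i\equiv z_j\pmod{2^p},\qquad i\not\equiv z_j\pmod{2^{p+1}}.$$
This leaves $k_j$ *survivors*, namely the servers with $i\equiv z_j\pmod b$. The stage ends with $k_j$ *ground requests* at $(iH_j,0)$, for the indices $i\equiv z_j+b/2\pmod b$.

**The optimum.** Match each blocker to its own server. Let $G_j(x)$ be the number of ground requests of stage $j$ with first coordinate at most $x$, minus the corresponding number of survivors of row $j$. For fixed $x$, these variables are independent and lie in $[-1,1]$. They have mean zero, since adding $b/2$ to $z_j$ modulo $b$ negates $G_j$.

Match all ground requests to all survivors in left-to-right order. The horizontal cost is $\int_0^N|\sum_jG_j(x)|\,dx$, whose expectation is at most $N\sqrt K=bN$. The vertical cost is $\sum_jk_jH_j=bN$. Hence $\mathbb E[\mathrm{OPT}]\le2bN$.

**The algorithm.** Fix its random bits and consider the end of stage $j$. Let $u_j$ be the number of radii announced so far that are at least $W_j/2$. Let $Q_j$ be the sum of those in $[H_j/2,W_j/2)$, which we call *medium*.

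The number of unmatched servers equals the number of servers above row $j$, which is at most $2k_j/b\le k_j/2$. So at least $k_j/2$ survivors of row $j$ are matched. Their partners have radius at least $H_j/2$, and a partner that is a ground request of stage $j$ has radius at least $W_j/2$.

We claim that any other request with medium radius $q$ reaches at most $4q/W_j$ survivors of row $j$ in expectation, conditioned on the input up to its arrival.

- If it arrives before stage $j$, it reaches at most $2q/H_j+1\le4q/H_j$ servers of row $j$. Each survives with probability $1/b$.
- If it arrives in round $p$, the input has revealed only $z_j\bmod 2^{p+1}$. The possible survivors lie at offsets from it that are odd multiples of $2^pH_j$. It reaches at most $2q/(2^pH_j)$ of them, and each survives with probability $2^{p+1}/b$.

It follows that $k_j/2\le\mathbb E[u_j+4Q_j/W_j]$, or equivalently $N/2\le\mathbb E[W_ju_j+4Q_j]$.

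A geometric sum gives $\sum_jW_ju_j\le4\sum_rq(r)$. The medium ranges are disjoint, so $\sum_jQ_j\le\sum_rq(r)$. Therefore
$$\mathbb E\sum_rq(r)\ \ge\ KN/16\ \ge\ (b/32)\,\mathbb E[\mathrm{OPT}].$$
Averaging over the random bits of the algorithm completes the proof. □

## APPENDIX

## A DETAILS OF THE ANALYSIS

### A.1 MASSES AND INVARIANTS

***Proof of Lemma 1.*** Let $A\subseteq A'$ and $r\notin A'$. Take optimal matchings $F$ for $A$ and $F'$ for $A'\cup\{r\}$. The component of $F\oplus F'$ containing $r$ is a path starting at $r$. Every later request on it is entered by an edge of $F$, so it belongs to $A$ and also has an edge of $F'$. The path therefore ends at a server.

Exchanging the two matchings along this path gives matchings for $A\cup\{r\}$ and $A'$ with the same combined cost. Hence
$$f(A\cup\{r\})-f(A)\le f(A'\cup\{r\})-f(A').$$
Now build any set of requests in order of arrival. When $r_i$ is added, this inequality with $A'=R_{i-1}$ shows that $f$ increases by at most $m(r_i)$. □

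**Lemma 4** *Invariants (I1) and (I2) hold after every arrival.*

***Proof.*** Exactly the requests of positive mass and class below $j$ enter $U_j$. Each enters once and leaves only by joining a bundle. Each has mass below $2^j$, so a collected bundle has mass in $[2^j,2^{j+1})$. The rest of (I1) is immediate from the algorithm.

Suppose a set violates (I2), and let $r$ be its latest member. When $r$ was inserted, the whole set was in $U_j$ and within distance $16L_j$ of $r$. So $r$ became a $j$-leader and left $U_j$, a contradiction. □

The rest of the appendix proves Lemma 3. Its constructions are used only in the analysis.

Fix $t$, and assume $\mathrm{OPT}_t>0$, since otherwise the lemma is trivial. Choose an integer $j_0$ below every class such that $11\rho_{j_0}$ is smaller than every positive request–server distance. For requests of zero mass, define $a(r)=\ell(r)=j_0$. These requests are not leaders and lie in no pool or bundle. It now suffices to match each $r\in R_t$ within distance $11\rho_{\ell(r)}$, at total cost at most $(1+\varepsilon)\mathrm{OPT}_t$.

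### A.2 ROUTES

Matchings between $R_t$ and $S$ may now be partial. Define the *penalty* $\pi_j(r)=L_j-\frac23L_{a(r)}$. Then
$$\pi_j(r)<0\quad\text{if }j<a(r),\qquad\qquad L_j/3\le\pi_j(r)\le L_j\quad\text{if }j\ge a(r).\tag{1}$$
For a matching $E$, let $\pi_j(E)$ be the total penalty of the requests that it leaves unmatched.

Choose $J$ such that $\pi_J(r)>\mathrm{OPT}_t$ for all $r$, and let $E_J$ be an optimal matching of all of $R_t$. For $j=J-1,\ldots,j_0-1$, let $E_j$ be a matching $E$ that minimizes
$$w(E\cap E_{j+1})+T\,w(E\setminus E_{j+1})+\pi_j(E).\tag{2}$$
Break ties by minimizing $|E\oplus E_{j+1}|$.

For every $j_0-1\le j\le J$ and every matching $E$,
$$w(E_j\setminus E)+\pi_j(E_j)\ \le\ T\,w(E\setminus E_j)+\pi_j(E).\tag{3}$$
For $j<J$, this holds because (2) charges each edge between 1 and $T$ times its length. For $j=J$, it follows from optimality if $E$ matches every request, and from the choice of $J$ otherwise.

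Apply (3) to $E_j$ with one edge $(r,s)$ removed. This gives $d(r,s)\le\pi_j(r)$. Hence every edge of $E_j$ has length at most $L_j$, and every request matched in $E_j$ has class at most $j$. In particular, $E_{j_0-1}=\emptyset$.

For $Q\subseteq E_{j+1}\oplus E_j$, write $\mathrm{old}(Q)=w(Q\cap E_{j+1})$ and $\mathrm{new}(Q)=w(Q\cap E_j)$.

**Lemma 5** *Let $P$ be a connected component of the edge set $E_{j+1}\oplus E_j$. Then:*

1. *$P$ is a path whose first and last edges belong to $E_{j+1}$;*
2. *$T\,\mathrm{new}(P)\le\mathrm{old}(P)$;*
3. *every subpath $Q$ of $P$ with $w(Q)\ge4L_j$ has $\mathrm{new}(Q)\ge L_j/T$.*

***Proof.*** For $i\in\{j,j+1\}$, put
$$\Pi_i=\sum_{(r,s)\in P\cap E_{j+1}}\pi_i(r)-\sum_{(r,s)\in P\cap E_j}\pi_i(r).$$
By the tie-breaking rule, $E_j$ is strictly better than $E_j\oplus P$ in (2). Together with (3) at level $j+1$ for $E=E_{j+1}\oplus P$, this gives
$$T\,\mathrm{new}(P)+\Pi_j\ <\ \mathrm{old}(P)\ \le\ T\,\mathrm{new}(P)+\Pi_{j+1}.$$
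Since $\Pi_{j+1}-\Pi_j=L_j\,(|P\cap E_{j+1}|-|P\cap E_j|)$, the alternating component $P$ has more edges in $E_{j+1}$ than in $E_j$. This proves part 1.

One end of $P$ is therefore a request and the other is a server. Delete the edge at the request end to obtain $P'$. The matching $E_j\oplus P'$ covers the same requests as $E_j$. Comparing them in (2) gives $T\,\mathrm{new}(P)\le\mathrm{old}(P')\le\mathrm{old}(P)$, which is part 2.

For part 3, obtain $Q'$ from $Q$ by deleting any end edge that belongs to $E_j$. Then $E_{j+1}\oplus Q'$ is a matching that leaves one additional request unmatched. By (3), $\mathrm{old}(Q)\le T\,\mathrm{new}(Q)+L_{j+1}$. Hence $(T+1)\,\mathrm{new}(Q)\ge w(Q)-2L_j\ge2L_j$. □

By part 1, passing from $E_{j+1}$ to $E_j$ unmatches the two ends of each component and changes the status of no other vertex. So each request $x$ has an index $h(x)\ge a(x)-1$ such that $x$ is matched in $E_j$ exactly when $j>h(x)$.

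The *route* $P_x$ is the component of $E_{h(x)+1}\oplus E_{h(x)}$ that starts at $x$. Different routes end at different servers. The quantities $\mathrm{old}(P_x)-\mathrm{new}(P_x)$ telescope to $w(E_J)=\mathrm{OPT}_t$. Part 2 therefore gives
$$\sum_xw(P_x)\ \le\ \frac{T+1}{T-1}\,\mathrm{OPT}_t.\tag{4}$$

The next lemma bounds the cost of $E_j$ at any set of requests by the mass near that set. Let $c_j(r)$ be the length of the edge of $r$ in $E_j$, or $\pi_j(r)$ if $r$ is unmatched in $E_j$. Extend $c_j$ additively to sets.

**Lemma 6** *Let $Z$ be a set of requests of class at most $j$. Let $A$ consist of $Z$ and all requests that are matched in $E_j$ and lie within distance $2L_j$ of $Z$. Then $c_j(Z)\le3T\,m(A)$.*

***Proof.*** Let $F$ be an optimal matching of $A$. Consider a component $P$ of $E_j\oplus F$ that contains a member of $Z$. Let $c$ be the sum of $c_j$ over the requests of $P$, and let $\phi=w(P\cap F)$. A request of $P$ that is unmatched in $E_j$ belongs to $Z$, so all terms of $c$ are nonnegative by (1). We apply (3) to $E=E_j\oplus P$.

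If all requests of $P$ belong to $A$, this gives $c\le T\phi$.

Otherwise exactly one request $r_0$ of $P$ lies outside $A$. It is an endpoint, matched in $E_j$ but not in $F$, and (3) gives $c\le T\phi+L_j$. Since $r_0$ is farther than $2L_j$ from $Z$,
$$2L_j<w(P)\le c+\phi\le L_j+(T+1)\phi .$$
Hence $L_j\le(T+1)\phi$, and $c\le3T\phi$.

A member of $Z$ that lies in no component has the same edge in $E_j$ and $F$. Summing, we obtain $c_j(Z)\le3T\,w(F)=3Tf(A)$. Lemma 1 completes the proof. □

### A.3 STOPS AND THEIR LEADERS

We place *stops* on each route $P_x$. Each stop $v$ has a level $\mathrm{lev}(v)$ and a *witness set* $Z_v$. Write $j=h(x)$.

- **Initial stops.** For each $i$ with $a(x)\le i\le j$ and $\rho_i\le w(P_x)$, place a stop of level $i$ at $x$, with witness set $\{x\}$. These stops come first on the route, in increasing order of level.
- **Path stops.** Starting at $x$, repeatedly cut off the shortest prefix of length at least $\rho_j$, for as long as one exists. Edges have length at most $2L_j$, so each such piece is shorter than $2\rho_j$. Place a stop of level $j$ at the last vertex of each piece. Take the shortest suffix of the piece with length at least $4L_j$. The witness set consists of the requests on the $E_j$-edges of this suffix.

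Every stop $v$ of level $i$ satisfies
$$c_i(Z_v)\ge L_i/T,\qquad\text{and}\qquad a(r)\le i,\quad d(r,v)\le6L_i\quad\text{for all }r\in Z_v.\tag{5}$$
For initial stops this follows from (1), and for path stops from Lemma 5(3).

Witness sets of the same level $i$ are disjoint. Indeed, initial stops use distinct requests that are unmatched in $E_i$, while path stops use disjoint sets of edges of $E_i$.

The stops divide each route into *legs*, some of which may have length zero.

**Lemma 7** *On every route $P_x$:*

1. *the first leg is shorter than $\rho_{a(x)}$, and the first stop, if any, has level at most $\min\{a(x),h(x)\}$;*
2. *the leg leaving a stop of level $i$ is shorter than $2\rho_i$, and the next stop, if any, has level at most $i+1$;*
3. *the stops satisfy $\sum_v\rho_{\mathrm{lev}(v)}\le3w(P_x)$.*

***Proof.*** If $h(x)=a(x)-1$, there are no initial stops, and every leg is shorter than $2\rho_{h(x)}=\rho_{a(x)}$. If $h(x)\ge a(x)$, then either the route starts with a stop of level $a(x)$, or it is shorter than $\rho_{a(x)}$ and has no stops. This proves part 1.

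Part 2 is immediate except for a last initial stop of level $i<h(x)$. In that case $w(P_x)<\rho_{i+1}=2\rho_i$, and there are no path stops.

For part 3, the initial stops contribute a geometric sum of at most $2w(P_x)$. The path stops contribute at most $w(P_x)$. □

Call a $j$-leader $y$ *available at level $j$* if $\min\{a(y),h(y)\}<j$. Every $j$-leader has class at most $j$. So, by Lemma 7(1), the first leg of an available $j$-leader is shorter than $\rho_j$, and it either finishes the route or ends at a stop of level below $j$.

**Lemma 8** *For each $j$, every stop of level $j$ can be given two available $j$-leaders within distance $24L_j$, with no leader used twice at that level.*

***Proof.*** We verify Hall's condition. Let $I$ be a set of stops of level $j$, let $Z$ be the union of their witness sets, and define $A$ as in Lemma 6. By (5) and that lemma,
$$m(A)\ \ge\ \frac{|I|\,L_j}{3T^2}\ =\ 7|I|\,2^j.$$
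Every member of $A$ has class at most $j$ and lies within distance $8L_j$ of a stop in $I$.

We discard two parts of $A$.

- The members unmatched in $E_j$ are witnesses of initial stops. There are at most $|I|$ of them, and their total mass is at most $2|I|2^j$.
- The members in $U_j$ are covered by $|I|$ balls of radius $8L_j$. By (I2), their total mass is at most $|I|2^j$.

Mass at least $4|I|2^j$ remains. By (I1), each remaining request $r$ of positive mass lies in the bundle of a $j$-leader $y$ with $d(r,y)\le16L_j$. Either $a(y)<j$, or $y=r$. In the latter case $y$ is matched in $E_j$, so $h(y)<j$. In both cases $y$ is available.

Each bundle has mass below $2^{j+1}$. Hence at least $2|I|$ available $j$-leaders lie within distance $24L_j$ of $I$. Hall's theorem, applied with each stop duplicated, gives the assignment. □

### A.4 COST ANALYSIS

***Proof of Lemma 3.*** Make two copies, numbered 0 and 1, of every request together with its route and stops. Give the two copies of each stop the two leaders supplied by Lemma 8, one each. When a stop copy of level $j$ receives leader $y$, assign it to copy number $j\bmod2$ of $y$. The levels of any two stops assigned to the same request copy then differ by at least 2. Until the final step, "request" and "stop" refer to these copies.

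**Reconnecting the legs.** Let $v_1,\ldots,v_k$ be the stops assigned to a request $y$, in decreasing order of level. If $k=0$, the walk of $y$ starts with the first leg of its own route. Otherwise we use the following rules.

- The walk of $y$ starts by moving to $v_1$ and taking the leg that leaves $v_1$.
- A walk whose leg ends at $v_i$, with $i<k$, moves through $y$ to $v_{i+1}$ and takes the leg that leaves $v_{i+1}$.
- A walk whose leg ends at $v_k$ moves to $y$ and takes the first leg of the route of $y$.

A walk finishes when it completes the last leg of some route. Every leg has exactly one predecessor under these rules, which is either a request or another leg. Consequently no leg is used twice, every walk finishes, and different walks finish on different route copies.

**Length of one walk.** Let $\ell=\ell(y)$. By Lemma 7, the walk of $y$ travels at most $24L_\ell+2\rho_\ell\le3\rho_\ell$ up to the end of its first leg. It has then either finished or reached a stop of level at most $\ell+1$.

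Suppose a leg of the walk ends at a stop of level $i$. The walk travels at most $48L_i$ to the start of its next leg. That leg either leaves a stop of level at most $i-2$, or is the first leg of an available $i$-leader. In both cases it is shorter than $\rho_i$, and it either finishes the walk or ends at a stop of level at most $i-1$.

So this step has length at most $2\rho_i$, and the levels strictly decrease. The whole walk has length at most
$$3\rho_\ell+\sum_{i\le\ell+1}2\rho_i=11\rho_\ell .$$

**Total length.** Apart from the legs, the walks traverse the segment between each stop $v$ and its leader at most twice. This adds at most $48L_{\mathrm{lev}(v)}=\rho_{\mathrm{lev}(v)}/(3T)$ per stop. By Lemma 7(3), inequality (4) and $T\ge5$, the total length of all walks is at most
$$2\Big(1+\frac1T\Big)\frac{T+1}{T-1}\,\mathrm{OPT}_t\ \le\ 2\Big(1+\frac4T\Big)\mathrm{OPT}_t\ \le\ 2(1+\varepsilon)\,\mathrm{OPT}_t .$$

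**Extracting a matching.** Replace each walk by the edge joining its original request to its final server. By the triangle inequality, no edge is longer than its walk, so every edge respects the radii. In the resulting bipartite multigraph, every request has degree two and every server has degree at most two. Its edges therefore split into two matchings, each of which covers $R_t$. The cheaper one costs at most $(1+\varepsilon)\mathrm{OPT}_t$. □
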